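# A Variation-of-Constants Approach to Distributed Gradient Descent with Poisson Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber, Strachan and Ebenbauer showed that a quadratic gradient flow, distributed over drifting channels that are refreshed at Poisson times, is practically exponentially stable in mean square once communication is fast enough. Any accuracy and any decay rate below the centralised one can be attained. We give a short proof of this theorem that needs no stochastic calculus, Lyapunov function or matrix inequality. It rests on the observation that Poisson resets obey a variation-of-constants formula whose kernel decays exponentially in mean square. The proof also lowers the communication rate sufficient for an ultimate bound $\gamma$ from order $\gamma^{-1}$ to order $\gamma^{-1/2}$, which an example shows to be optimal.

## I. Introduction

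When an optimization problem is split among several agents, each agent computes with outdated copies of the variables held by the others. A basic design question is how often these copies must be refreshed for the network to perform like a centralised solver.

Weber, Strachan and Ebenbauer [1] study this question for the gradient flow of a quadratic cost. In their model the copies drift between messages, and messages arrive at the jumps of Poisson processes. Their main result [1, Theorem 1] states that sufficiently high rates give any prescribed ultimate bound and any decay rate below the nominal one. The proof applies the Itô rule to a quadratic Lyapunov function, expands the generator into seven groups of terms and assembles these into a time-varying block matrix. A Schur complement lemma, time-uniform bounds on the blocks and a stochastic Lyapunov lemma then give the result. We know of no other proof of this theorem.

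Related questions have a long history in networked control. Nešić and Teel [2] treat the nominal system and the network-induced error as a feedback loop and apply a small-gain theorem. For Poisson transmission times, this approach yields $\mathcal L_p$ stability in expectation through an analysis of the scheduling protocol [3], [4]. Systems with renewal-driven resets have been studied with Lyapunov functions [5] and with Volterra equations and integral operators for the moments [6], [7].

We borrow the feedback viewpoint from [2], [3] and the error coordinates from [1]. Integrating from the last sampling instant and closing the loop in a weighted supremum norm is familiar from deterministic sampled-data observers [8], and such norms go back to Bielecki [9]. Our contributions are the following.

*An Elementary Proof:* We write the channel error as an integral over a deterministic interval, in which the effect of all resets is carried by a kernel with entries $0$ and $1$. The only probability we compute is that of a channel remaining silent on an interval. The full theorem of [1] then follows from two scalar inequalities.

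*The Optimal Order of Accuracy:* The same inequalities give an ultimate bound of order $\lambda^{-2}$, where $\lambda$ is the smallest communication rate. This order cannot be improved in general.

## II. Preliminaries

We first fix the notation, the solution concept and the notion of stability.

### A. Notation

There are $n\ge2$ agents. Each ordered pair $k=(j,i)$ with $j\ne i$ is a channel from agent $j$ to agent $i$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a random vector $u$ we write
$$\|u\|:=\big(\mathbb E|u|^2\big)^{1/2}.$$
We use Minkowski's inequality $\|\int f(r)\,dr\|\le\int\|f(r)\|\,dr$ for jointly measurable $f$.

### B. Poisson Jump-driven SDEs

Channel $k$ carries a Poisson process $N_k$ of rate $\lambda_k>0$ with respect to a common filtration $(\mathcal F_t)$. Its jumps are called *events*. With $\lambda:=\min_k\lambda_k$, we have for $r\le t$
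$$P\big(\text{no event of $N_k$ in }(r,t]\ \big|\ \mathcal F_r\big)=e^{-\lambda_k(t-r)}\le e^{-\lambda(t-r)}.\tag{1}$$

An equation $d\xi=f(t,\xi)\,dt+\sum_k g_k(\xi)\,dN_k$ is read path by path. The state follows $\dot\xi=f(t,\xi)$ between events, jumps by $g_k(\xi(t^-))$ at an event of $N_k$, and is right-continuous. The equations below are affine with bounded measurable coefficients, and a bounded interval almost surely contains finitely many events. Their solutions therefore exist for all time, are adapted and have locally bounded paths.

### C. Stability Concepts

**Definition 1** ([1, Definition 1]). A point $\xi^*$ is *globally practically uniformly exponentially stable in mean square*, with rate $\beta>0$ and ultimate bound $\gamma\ge0$, if there is $\alpha>0$ such that
$$\mathbb E|\xi(t)-\xi^*|^2\le\alpha\,|\xi^0-\xi^*|^2e^{-\beta(t-t_0)}+\gamma\tag{2}$$
for every initial state $\xi(t_0)=\xi^0$ and all $t\ge t_0$. For $\gamma=0$ the word *practically* is omitted.

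## III. Main Results

We begin with the effect of the resets on the channels, and then connect the channels to the gradient flow. All proofs are in the appendix.

### A. Channel Dynamics Model

Agent $j$ has a state $x_j\in\mathbb R^{d_j}$ with locally absolutely continuous paths. Agent $i$ holds a copy $z_{(j,i)}$ of this state, governed by
$$dz_{(j,i)}=a_{(j,i)}(t)\,z_{(j,i)}\,dt+(x_j-z_{(j,i)})\,dN_{(j,i)}.\tag{3}$$
The drift rates $a_{(j,i)}$ are bounded measurable functions of time, of either sign. Define the copy errors and their velocities by
$$\delta_{(j,i)}:=z_{(j,i)}-x_j,\qquad v_{(j,i)}:=a_{(j,i)}z_{(j,i)}-\dot x_j,$$
and stack them into vectors $\delta$ and $v$. Thus $\delta_k$ is set to zero at the events of $N_k$ and satisfies $\dot\delta_k=v_k$ between them.

An error created at time $r$ is still present at time $t$ exactly when its channel has been silent in the meantime. Accordingly, let $D(t,r)$ be the random diagonal matrix that keeps block $k$ if $N_k$ has no event in $(r,t]$ and sets it to zero otherwise.

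**Lemma 1** (Resets as Damping). *For $t\ge t_0$,*
$$\delta(t)=D(t,t_0)\,\delta(t_0)+\int_{t_0}^tD(t,r)\,v(r)\,dr.\tag{4}$$
*For $r\le t$ and every $\mathcal F_r$-measurable vector $u$,*
$$\|D(t,r)\,u\|\le e^{-\lambda(t-r)/2}\,\|u\|.\tag{5}$$

In the norm $\|\cdot\|$, the channels can therefore be estimated like a stable linear system with decay rate $\lambda/2$ and input $v$.

### B. Distributed Gradient Descent

Consider the problem of minimising $\frac12y^\top Qy+q^\top y$, where $Q=Q^\top\succ0$. Its solution is $y^*=-Q^{-1}q$. Partition $Q$, $q$ and $y^*$ according to the dimensions $d_1,\dots,d_n$.

**Definition 2** ([1, Definition 4]). The *distributed gradient flow* consists of the channels (3), driven by independent Poisson processes, and the agents
$$\dot x_i=-\Big(Q_{ii}x_i+\sum_{j\ne i}Q_{ij}z_{(j,i)}+q_i\Big),\qquad i=1,\dots,n.\tag{6}$$

The target state $(x^*,z^*)$ is given by $x^*=y^*$ and $z^*_{(j,i)}=y_j^*$. We write
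$$\tilde x:=x-x^*,\qquad \tilde z:=z-z^*,\qquad s:=(\tilde x,\tilde z),\qquad s^0:=s(t_0).$$
Let $\mu$ and $L$ be the smallest and largest eigenvalues of $Q$. Choose $a\ge0$ with $|a_k(t)|\le a$ for all $k$ and $t$, and set
$$K:=a+\sqrt n\,L,\qquad b:=a\,|z^*|.$$

**Lemma 2** (Error Dynamics). *Along every solution,*
$$|s|\le\sqrt n\,|\tilde x|+|\delta|,\qquad|\delta|\le\sqrt n\,|s|,\tag{7}$$
$$\dot{\tilde x}=-Q\tilde x-w\quad\text{with}\quad|w|\le L|\delta|,\tag{8}$$
$$|v|\le K|s|+b.\tag{9}$$

The agents thus follow the nominal flow perturbed by $\delta$. By Lemma 1, the gain from $s$ back to $\delta$ is of order $1/\lambda$, so fast communication makes the loop gain small. Statements (a) and (b) below are those of [1, Theorem 1].

**Theorem 1.** *Consider the distributed gradient flow with bounded drift rates. For $\beta\in(0,2\mu)$ put*
$$c:=1+\frac{2\sqrt n\,L}{2\mu-\beta},\qquad\alpha:=32\,n\,c^2.$$
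*If $\lambda=\min_k\lambda_k\ge\beta+4cK$, then for every initial state and all $t\ge t_0$,*
$$\mathbb E|s(t)|^2\le\alpha\,|s^0|^2e^{-\beta(t-t_0)}+\frac{4\alpha b^2}{\lambda^2}.\tag{10}$$
*In particular:*

*(a) For each $\gamma>0$ there is $\lambda_{\rm s}\ge0$ such that, whenever all $\lambda_{(j,i)}>\lambda_{\rm s}$, the state $(x^*,z^*)$ is stable in the sense of Definition 1 with ultimate bound $\gamma$.*

*(b) For each $\gamma>0$ and $\beta\in(0,2\mu)$ there is $\lambda_{\rm d}\ge\lambda_{\rm s}$ such that, whenever all $\lambda_{(j,i)}>\lambda_{\rm d}$, this stability holds with ultimate bound $\gamma$ and rate $\beta$.*

**Remark 1.** The proof gives the explicit choices $\lambda_{\rm s}=\Lambda(\mu,\gamma)$ and $\lambda_{\rm d}=\max\{\lambda_{\rm s},\Lambda(\beta,\gamma)\}$, where
$$\Lambda(\beta,\gamma):=\max\Big\{\beta+4cK,\ 2b\sqrt{\alpha/\gamma}\Big\}\tag{11}$$
and $c,\alpha$ are evaluated at the first argument. These rates are $O(\gamma^{-1/2})$ as $\gamma\to0$. The rates in [1] grow in general like $\gamma^{-1}$, through the weights $\rho_j$ used there in Young's inequality.

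**Remark 2.** The law of the events enters only through the upper bound in (1). Independence between channels is never used. Theorem 1 therefore also covers broadcasting, where all channels leaving an agent share one Poisson process.

Channels without drift leave no residual error, which recovers [1, Corollary 1].

**Corollary 1.** *If $a_{(j,i)}\equiv0$ for all channels, then (a) and (b) hold with $\gamma=0$.*

## IV. Example

The following example shows that the order $\lambda^{-2}$ in (10) is attained. Take two scalar agents with $Q=I$ and $y^*=(1,1)$. Give both channels the rate $\lambda$ and the constant drift $a>0$, and start from $s^0=0$. Then $x\equiv y^*$, and each copy grows from the value $1$ at exponential rate $a$ until its next reset.

Let $t\ge t_0+1/\lambda$. With probability $e^{-1}$, channel $k$ is silent on $(t-1/\lambda,t]$, and in that case $z_k(t)-1\ge e^{a/\lambda}-1\ge a/\lambda$. Summing over the two channels gives
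$$\mathbb E|s(t)|^2\ge\frac{2a^2}{e\,\lambda^2}.$$
Hence (2) can hold only if $\lambda\ge a\sqrt{2/(e\gamma)}$, which matches the order of (11).

## V. Discussion, Conclusion & Outlook

We have derived the stability theorem of [1] from two variation-of-constants formulas, one for the agents and one for the channels. Unequal communication rates enter only through their minimum, and time-varying drifts only through a bound on their size, so neither needs a separate argument.

The constants were chosen for brevity. For the drift-free numerical example of [1], our threshold is at least several thousand, whereas the matrix condition evaluated there gives about $26.56$. The Lyapunov argument also gives a smaller overshoot constant $\alpha$. It thus remains preferable for tuning a given instance at moderate accuracy, while (11) has the correct order as $\gamma\to0$.

Lemma 1 does not depend on the cost function or on the communication graph. It may therefore also be useful for the consensus-based algorithms that [1] proposes as future work.

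## Appendix: Proofs

**Proof of Lemma 1.** Fix a path and a channel $k$. If $N_k$ has no event in $(t_0,t]$, then $\delta_k(t)=\delta_k(t_0)+\int_{t_0}^tv_k\,dr$. Otherwise, let $\tau$ be its last event in $(t_0,t]$. Then $\delta_k(t)=\int_\tau^tv_k\,dr$, and $D(t,r)$ keeps block $k$ exactly when $r\ge\tau$. In both cases we obtain block $k$ of (4).

Conditioning on $\mathcal F_r$ and using (1) gives
$$\mathbb E|D(t,r)u|^2=\sum_k\mathbb E\big[\mathbf 1_{\{N_k(t)=N_k(r)\}}|u_k|^2\big]\le e^{-\lambda(t-r)}\,\mathbb E|u|^2,$$
which is (5). ∎

**Proof of Lemma 2.** Let $C$ be the copying map $(Cx)_{(j,i)}=x_j$, so that $|Cx|^2=(n-1)|x|^2$. We have $s=(\tilde x,C\tilde x)+(0,\delta)$ and $\delta=\tilde z-C\tilde x$. The triangle and Cauchy–Schwarz inequalities give (7).

Since $Qy^*+q=0$, equation (6) reads
$$-\dot x_i=Q_{ii}\tilde x_i+\sum_{j\ne i}Q_{ij}\tilde z_{(j,i)}=(Q\tilde x)_i+w_i,\qquad w_i:=\sum_{j\ne i}Q_{ij}\delta_{(j,i)}.$$
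Each block row of $Q$ has norm at most $L$, and different agents $i$ use disjoint blocks of $s$ in the middle expression and of $\delta$ in $w_i$. Squaring and summing over $i$ gives $|\dot x|\le L|s|$ and $|w|\le L|\delta|$. This proves (8). Finally,
$$|v|\le a|z|+|C\dot x|\le a\big(|s|+|z^*|\big)+\sqrt n\,L|s|=K|s|+b.\qquad∎$$

**Proof of Theorem 1.** Shift time so that $t_0=0$.

*(Step 1) Two integral inequalities.* Variation of constants in (8) gives
$$\tilde x(t)=e^{-Qt}\tilde x(0)-\int_0^te^{-Q(t-r)}w(r)\,dr,\tag{12}$$
where $|e^{-Qt}|=e^{-\mu t}$. The vector $v(r)$ is determined by the state at time $r$, so it is $\mathcal F_r$-measurable and (5) applies to it. Take $\|\cdot\|$ in (12) and (4), and use Minkowski's inequality and Lemma 2:
$$\|\tilde x(t)\|\le e^{-\mu t}|s^0|+L\int_0^te^{-\mu(t-r)}\|\delta(r)\|\,dr,\tag{13}$$
$$\|\delta(t)\|\le\sqrt n\,e^{-\lambda t/2}|s^0|+\frac{2b}{\lambda}+K\int_0^te^{-\lambda(t-r)/2}\|s(r)\|\,dr.\tag{14}$$

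These norms are bounded on bounded intervals. Indeed, the kernels in (12) and (4) have norm at most $1$, so Lemma 2 gives, path by path,
$$|s(t)|\le2\sqrt n\,|s^0|+\int_0^t\big((nL+K)|s(r)|+b\big)\,dr.$$
Gronwall's inequality then bounds $|s|$ on each interval $[0,T]$ by a deterministic constant.

*(Step 2) Closing the loop.* Fix $T>0$ and $\varepsilon>2b/\lambda$, and define
$$\varphi(t):=|s^0|e^{-\beta t/2}+\varepsilon,\qquad S:=\sup_{0\le t\le T}\frac{\|s(t)\|}{\varphi(t)},\qquad R:=\sup_{0\le t\le T}\frac{\|\delta(t)\|}{\varphi(t)}.$$
Both suprema are finite by Step 1. Since $\varphi(r)\le e^{\beta(t-r)/2}\varphi(t)$ for $r\le t$,
$$\int_0^te^{-\kappa(t-r)}\varphi(r)\,dr\le\frac{2\varphi(t)}{2\kappa-\beta}\qquad\text{for every }\kappa>\beta/2.$$
Use this with $\kappa=\mu$ in (13) and with $\kappa=\lambda/2$ in (14), and divide by $\varphi(t)$. Together with (7), this gives
$$S\le\sqrt n\Big(1+\frac{2LR}{2\mu-\beta}\Big)+R=\sqrt n+cR,\qquad R\le\sqrt n+\frac{2KS}{\lambda-\beta}.$$
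Because $\lambda-\beta\ge4cK$, we obtain $S\le\sqrt n\,(1+c)+S/2$, and hence $S\le4\sqrt n\,c$. Letting $T\to\infty$ and $\varepsilon\downarrow2b/\lambda$ yields
$$\|s(t)\|\le4\sqrt n\,c\,\Big(|s^0|e^{-\beta t/2}+\frac{2b}{\lambda}\Big)\qquad\text{for all }t\ge0.$$
Squaring and using $(p_1+p_2)^2\le2p_1^2+2p_2^2$ proves (10).

*(Step 3) Choice of the rates.* If all $\lambda_{(j,i)}$ exceed the number $\Lambda(\beta,\gamma)$ in (11), then (10) holds and its last term is at most $\gamma$. This is (2). Hence (a) holds with $\lambda_{\rm s}=\Lambda(\mu,\gamma)$, and (b) holds with $\lambda_{\rm d}=\max\{\lambda_{\rm s},\Lambda(\beta,\gamma)\}$. ∎

**Proof of Corollary 1.** Take $a=0$. Then $b=0$, the last term of (10) vanishes, and Step 3 applies with $\gamma=0$ and $\Lambda(\beta,0):=\beta+4cK$. ∎
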